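# Sharp Limits on Variance Reduction in Valid Conformal Prediction with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Peng, Liu and Zou (2026) showed that known moment restrictions reduce the limiting variance of training-conditional coverage in split conformal prediction. Their finite-sample bound does not exhibit this reduction, and their marginal guarantee allows undercoverage of order $n^{-1/2}$. For bounded moment functions, we give a threshold that has at least nominal marginal coverage at every sample size and obeys a training-conditional bound governed by the reduced variance. We also sharpen both bounds for the original empirical likelihood threshold. We then determine exactly how much of the reduction, in local asymptotic mean squared coverage error, is compatible with finite-sample validity. Given a known bound on the $p$th moment of the moment function, all of it is attainable if $p>3/2$. The attainable fraction is $1-1/e$ if $p<3/2$, and an explicit intermediate value if $p=3/2$. The fraction $1-1/e$ is attained by a rule that is valid for every distribution, even when the side information is false.

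**Keywords:** training-conditional coverage; moment restrictions; finite-sample validity; local asymptotic minimax risk; misspecification.

## 1 Introduction

Let $Z=(X,Y)$ have distribution $P$, let $s$ be a fixed real-valued conformal score function, and let $F$ be the distribution function of $S=s(Z)$. A threshold $\widehat q$ computed from $n$ i.i.d. calibration observations gives the prediction set
$$\{y:s(x,y)\le\widehat q\}.$$
Its training-conditional coverage is $F(\widehat q)$, and its marginal coverage is $\mathrm E F(\widehat q)$. We call a threshold rule *valid* over a class of distributions if its marginal coverage is at least $1-\alpha$ for every $n$ and every member of the class. Split conformal prediction is valid over all distributions (Vovk et al., 2005). For continuous $F$, its training-conditional coverage has variance asymptotic to $\alpha(1-\alpha)/n$.

Suppose that side information is available as a restriction $\mathrm E\,h(Z)=0$, with $h(Z)\in\mathbb R^r$. Wang, Peng, Liu and Zou (2026), hereafter WPLZ, enforce it through empirical likelihood weights. Their Theorem 2 lowers the limiting variance to $\sigma^2=\alpha(1-\alpha)-\tau^2$, where $\tau^2$ is the variance of the miscoverage indicator explained linearly by $h$. However, the finite-sample bound in their Theorem 1 is wider than the usual bound without side information, and their Corollary 1 gives marginal coverage only up to $O(n^{-1/2})$.

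We ask whether the reduction can be certified in finite samples, and how much of it a valid rule can keep. There are three results.

- **Finite-sample coverage with the reduced variance.** For bounded $h$, we construct a valid threshold with excess marginal coverage $O(n^{-1})$ and a training-conditional bound whose leading term is proportional to $\sigma$ (Theorem 1). For the threshold of WPLZ, we obtain the same leading term and a marginal error of $O(n^{-1}\log n)$ (Proposition 1).
- **The exact cost of validity.** When only a $p$th moment of $h$ is known to be bounded, we find the optimal limiting risk among valid threshold rules for every $p\ge1$ (Theorem 2). Validity is asymptotically free exactly when $p>3/2$.
- **Protection against false side information.** A rule that is valid over all distributions can have limiting risk $\alpha(1-\alpha)-(1-1/e)\tau^2$ whenever the restriction holds. The constant $1-1/e$ is optimal. This addresses the question about misspecification raised at the end of WPLZ.

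### 1.1 Related work

Adjusting a quantile by a mean-zero statistic is the method of control variates (Hesterberg and Nelson, 1998). Portier and Segers (2019) and Leluc et al. (2021) study many control variates in the estimation of integrals. Einbinder et al. (2024) use a prediction-powered correction for high-probability risk control, and Bashari et al. (2025) bound coverage when calibration uses synthetic scores. We are not aware of earlier work that identifies the least coverage error compatible with marginal validity under moment restrictions.

Several of our devices are borrowed. Assigning the test point its worst-case contribution comes from conformal risk control (Angelopoulos et al., 2024). Mean-one products are standard in testing by betting (Waudby-Smith and Ramdas, 2024), and Vovk (2025) relates i.i.d. prediction to conformal prediction through permutation-invariant e-variables. Our heavy-tail correction has the affine form of the e-variables characterized by Clerico (2024) and Larsson et al. (2025). The lower bound combines contamination as in Bahadur and Savage (1956), the inequality of Chapman and Robbins (1951), and the bounded-bias argument of Hodges and Lehmann (1951).

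Section 2 treats bounded moment functions, and Section 3 gives the sharp limits. All proofs are in the Supplementary Material.

## 2 Bounded Moment Functions

### 2.1 Adjusted ranks and prediction sets

Fix $\alpha\in(0,1)$, and write $Pf=\mathrm Ef(Z)$ and $q_\alpha=\inf\{q:F(q)\ge1-\alpha\}$. Call $P$ *regular* if $Ph=0$, $P\|h\|^2<\infty$, $\Sigma=P(hh^\top)$ is positive definite, and $F$ is continuous. For regular $P$, put
$$\psi=\mathbf 1(S>q_\alpha)-\alpha,\qquad b=\Sigma^{-1}P(h\psi),\qquad \varepsilon=\psi-b^\top h,$$
$$\tau^2=b^\top\Sigma b,\qquad \sigma^2=P\varepsilon^2=\alpha(1-\alpha)-\tau^2 .$$

Divide the data into a main sample $Z_1,\dots,Z_m$ and a pilot sample of size $n_0=n-m\ge1$, with empirical measure $\widetilde P$. Let $k_0=\lfloor\alpha n_0\rfloor$ if $\alpha\le1/2$, and $k_0=\lceil\alpha n_0\rceil$ otherwise. Give label $\ell=1$ to the $k_0$ largest pilot scores, breaking ties by index, and label $\ell=0$ to the others. Define
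$$\widehat\Sigma=\widetilde P(hh^\top),\qquad \widehat b=\widehat\Sigma^{-1}\widetilde P\{h(\ell-\alpha)\},$$
with $\widehat b=0$ if $\widehat\Sigma$ is singular. Since least squares is a projection,
$$\widehat b^\top\widehat\Sigma\widehat b\le\widetilde P(\ell-\alpha)^2\le\alpha(1-\alpha).\tag{1}$$

Let $S_{[k]}$ be the $k$th largest main-sample score, with $S_{[0]}=+\infty$ and $S_{[m+1]}=-\infty$. For real $W$, let $S_{[W]}$ mean $S_{[K]}$, where $K$ is $\lfloor W\rfloor$ truncated to $\{0,\dots,m+1\}$. With $a=\alpha(m+1)$, split conformal prediction on the main sample uses $S_{[a]}$.

Suppose that $\|h(Z)\|\le B$ for a known $B$. Set $f=\widehat b^\top h$ and $T=B\|\widehat b\|$. If $T>a/2$, reset both to zero. Our threshold is
$$\widehat q=S_{[W]},\qquad W=a\Big[1+\log\Big(1-\frac Ta\Big)+\sum_{i=1}^m\log\Big\{1+\frac{f(Z_i)}a\Big\}\Big].\tag{2}$$
To first order, this shifts the conformal rank by $\sum_if(Z_i)$.

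### 2.2 Finite-sample coverage guarantees

**Theorem 1 (Validity and training-conditional coverage).** *Assume $Ph=0$ and $\|h(Z)\|\le B$ almost surely. Then the threshold (2) satisfies*
$$\mathrm EF(\widehat q)\ge1-\alpha .$$
*Assume also that $F$ is continuous and $\lambda_{\min}(\Sigma)\ge\kappa>0$, and put $L=B^2/\kappa$. Then*
$$\mathrm EF(\widehat q)\le1-\alpha+\frac{6\sqrt L}{m+1}+re^{-n_0/(8L)}.$$
*If $\delta\in(0,1)$, $t=\log(10/\delta)$ and $n_0\ge8L(t+\log r)$, then with probability at least $1-\delta$,*
$$|F(\widehat q)-(1-\alpha)|\le\sqrt{\Big(\sigma^2+\frac{16Lt}{n_0}\Big)\frac{2t}m}+\frac{20\sqrt L\,t}m.\tag{3}$$

For fixed $P$ with $\sigma>0$, fixed $\delta$ and $n_0=\lceil\sqrt n\rceil$, the right side of (3) is $\sigma\sqrt{2t/n}+O(n^{-1})$.

*Remark 1 (Comparison with WPLZ).* Theorem 1 of WPLZ requires $n\ge512L^2r\log(6r/\delta)$, and its bound exceeds $16L\{2r\log(6r/\delta)/n\}^{1/2}$. Under that requirement, (3) applies with $n_0=\lfloor n/2\rfloor$ and is at most $3.2\sqrt{t/n}$. It is therefore smaller by a factor of at least $6L\sqrt r$ whenever their theorem applies. Note that $L\ge r$.

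The method of proof also improves the guarantees for the original procedure. Let $\widehat w_i>0$ maximize $\sum_{i\le n}\log w_i$ subject to $\sum_iw_i=1$ and $\sum_iw_ih(Z_i)=0$, with uniform weights if this is infeasible. The threshold of WPLZ is
$$\widehat q^{\,\rm el}=\inf\Big\{q:\sum_i\widehat w_i\mathbf 1(S_i\le q)\ge(1-\alpha)(1+1/n)\Big\}.$$

**Proposition 1 (The empirical likelihood threshold).** *Assume $Ph=0$, $\|h(Z)\|\le B$ almost surely, $\lambda_{\min}(\Sigma)\ge\kappa>0$ and $F$ continuous, and define $L,t$ as above. There is a universal $C$ such that, if $n\ge600Lrt$, then with probability at least $1-\delta$,*
$$|F(\widehat q^{\,\rm el})-(1-\alpha)|\le\sigma\sqrt{2t/n}+Cr\sqrt L\,t/n .$$
*If $n\ge600Lr\log(10n)$, then $|\mathrm EF(\widehat q^{\,\rm el})-(1-\alpha)|\le Cr\sqrt L\log(10n)/n$.*

### 2.3 Asymptotic distribution

**Corollary 1 (Growing dimension).** *Let $P$, $h$, $r$, $B$ and $\kappa$ depend on $n$ and satisfy all the distributional assumptions of Theorem 1. If $L\log(2r)=o(n_0)$ and $n_0=o(n)$, then the threshold (2) satisfies*
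$$\sqrt n\{F(\widehat q)-(1-\alpha)\}=n^{-1/2}\sum_{i=1}^n\varepsilon(Z_i)+o_p(1).\tag{4}$$
*If $\sigma\to\sigma_\infty$, the limiting distribution is $N(0,\sigma_\infty^2)$.*

This is the expansion in Theorem 2 of WPLZ, now for a valid rule and without a density assumption. When $L=O(r)$, it allows $r\log(2r)=o(n)$ restrictions in place of a fixed number.

## 3 Unbounded or Misspecified Side Information

### 3.1 The optimal risk under validity

For known $p\ge1$ and $M>0$, let
$$\mathcal P_p=\{Q:Qh=0,\ Q\|h\|^p\le M\}.$$
In this section $h$ and $r$ are fixed, and threshold rules may be randomized.

A limiting distribution alone does not measure the cost of validity. A rule can gain marginal coverage by returning the whole response space with probability $n^{-1/4}$, which leaves its limiting distribution unchanged. We therefore use mean squared error.

For regular $P$, let $\mathcal G$ be the set of bounded functions $g$ with $Pg=0$ and $P(gh)=0$. For large $n$, the distribution $P_g=(1+g/\sqrt n)P$ still satisfies the restriction. Write $F_g$ and $\mathrm E_g$ for its score distribution function and expectation. The local asymptotic risk of a rule is
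$$\mathcal R(P)=\sup_{g\in\mathcal G}\limsup_{n\to\infty}\ n\,\mathrm E_g\{F_g(\widehat q_n)-(1-\alpha)\}^2 .$$
The supremum excludes rules that merely guess $q_\alpha$ at one distribution. Split conformal prediction has $\mathcal R(P)=\sigma^2+\tau^2$.

For $\omega\ge0$, define
$$\Lambda(\omega)=\max_{\mu\in\mathbb R^r}\big(b^\top\mu-\omega\|\mu\|^3\big)_+^2\exp(-\mu^\top\Sigma^{-1}\mu).\tag{5}$$
By Cauchy–Schwarz, $\Lambda(0)=\max_{v\ge0}\tau^2ve^{-v}=\tau^2/e$. With $D=M-P\|h\|^p$, put
$$\mathcal R_p^*(P)=\begin{cases}\sigma^2+\tau^2/e,&1\le p<3/2,\\ \sigma^2+\Lambda(\alpha/D^2),&p=3/2,\\ \sigma^2,&p>3/2.\end{cases}$$

**Theorem 2 (Sharp limits on variance reduction).**

*(a) For each $(p,M)$, there is a threshold rule valid over $\mathcal P_p$ such that $\mathcal R(P)=\mathcal R^*_p(P)$ at every regular $P$ with $D>0$.*

*(b) If $h$ maps onto $\mathbb R^r$, every threshold rule valid over $\mathcal P_p$ has $\mathcal R(P)\ge\mathcal R_p^*(P)$ at every regular $P$ with $D>0$.*

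*(c) For any $h$, there is a threshold rule valid over all distributions such that $\mathcal R(P)=\sigma^2+\tau^2/e$ at every regular $P$. No threshold rule valid over all distributions has smaller risk at any regular $P$.*

The condition in (b) holds, for example, when the side information consists of the means of covariates with unrestricted range. If $b\ne0$, the risk at $p=3/2$ lies strictly between the other two values. The transition is also visible at a single distribution.

**Corollary 2 (The efficient expansion).** *Let $h$ map onto $\mathbb R^r$, and let $P$ be regular with $D>0$ and $b\ne0$. Some rule valid over $\mathcal P_p$ satisfies (4) at $P$, with a remainder tending to zero in mean square, if and only if $p>3/2$.*

*Remark 2 (Origin of the constants).* A $p$th-moment bound allows a mean shift of order $n^{-1/2}$ to be cancelled by contamination of mass of order $n^{-p/(2p-2)}$. The chance of observing the contamination is $n$ times this mass, which is of order $n^{-1/2}$ exactly at $p=3/2$.

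The constant $1/e$ comes from a Gaussian problem. If $V\sim N(\theta,1)$ and $\mathrm E_\theta f(V)\ge\theta$ for all $\theta$, then Cauchy–Schwarz at $\theta=1$ gives $\mathrm E_0f(V)^2\ge1/e$. Equality holds for $f(V)=e^{V-3/2}$.

### 3.2 A rule attaining the optimal risk

The rule uses one part of $b$ through a linear adjustment, whose validity relies on the side information. It uses the rest through a nonlinear adjustment that is safe under every distribution.

If $p>2$, first replace $(p,M)$ by $(2,M^{2/p})$, which enlarges the class. Take $n_0=\lceil\sqrt n\rceil$, and set
$$w=m^{3/4},\qquad\eta=m^{-1/4},\qquad a'=a-6w,\qquad J(z)=e^z-1-z .$$

- **Parameters.** Choose $\theta=(u,\lambda,\phi,v)$ from the pilot sample. If $p>3/2$, take $\theta=(\widehat b,0,0,0)$. Otherwise, let $\widehat\omega=0$ for $p<3/2$, and $\widehat\omega=\alpha/\max(M-\widetilde P\|h\|^{3/2},1/n)^2$ for $p=3/2$. Let $\mu$ maximize (5) at $(\widehat b,\widehat\Sigma,\widehat\omega)$, with $\mu=0$ if $\widehat b=0$, and set
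$$u=3\widehat\omega\|\mu\|\mu,\qquad\lambda=\widehat\Sigma^{-1}\mu,\qquad\phi=\widehat b^\top\mu-\widehat\omega\|\mu\|^3,\qquad v=\mu^\top\widehat\Sigma^{-1}\mu.\tag{6}$$
Section S1.5 shows that $\phi,v\in[0,1]$.

- **Linear adjustment.** Let $\gamma=(p-1)^{p-1}p^{-p}\|u\|^p(a')^{1-p}$, with $\gamma=0$ if $u=0$. Put
$$\Delta_i=\max\big\{u^\top h(Z_i)+\gamma\min(\|h(Z_i)\|,\sqrt m)^p,\ -a'\big\}-\gamma M .$$
Let $\nu$ be the first $k$ with $\sum_{i\le k}\Delta_i<-w$, or $m$ if there is none. Set $A=\sum_{i\le\nu}\Delta_i$.

- **Nonlinear adjustment.** Let $y_i$ be $\lambda^\top h(Z_i)/\sqrt m$ truncated to $[-1/2,1/2]$. Put
$$\Xi=\sum_{i\le m}\log(1+y_i)-v,\qquad G=\min\Big[\sum_{i\le m}\{y_i-\log(1+y_i)\},1\Big]-\min\{J(\Xi),m^{1/4}\}.$$
Let $\xi_m\in[0,1]$ be the supremum of $(\mathrm EG)_+$ over $v\in[0,1]$ and all i.i.d. laws of the $y_i$ on $[-1/2,1/2]$. It depends only on $m$.

- **Threshold.** Let $W=a+A+\phi\sqrt m\,(G-\xi_m)$. Return $S_{[K]}$, where
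$$K=\max\big\{k\in\{0,\dots,m+1\}:k+\eta\,|k-\lfloor a\rfloor|+1/\eta\le W\big\}.\tag{7}$$

If $m<2$, $a'\le0$, $\widehat\Sigma$ is singular or $\gamma M>w$, return $S_{[a]}$ instead. For $p<3/2$, we have $A=0$ and the rule does not depend on $(p,M)$. This is the rule in Theorem 2(c).

## 4 Concluding Remarks

With a bounded moment function, the variance reduction of WPLZ can be certified in finite samples without giving up marginal validity. With weaker tail information, Theorem 2 gives its exact cost, and about 63% of the reduction survives even if validity must hold for false side information.

The threshold (2) needs only a regression and a sort. The rule of Section 3.2 is valid at every sample size, but its optimality is asymptotic. Its constants were chosen to simplify the proof, and it departs from split conformal prediction only at very large $n$. We have not studied either rule numerically. Practical tuning, and the corresponding limits for the semi-supervised and conditional settings of WPLZ, are left open.

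## References

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Bashari, M., Lotan, R. M., Lee, Y., Dobriban, E. and Romano, Y. (2025). Synthetic-powered predictive inference. arXiv:2505.13432.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

Clerico, E. (2024). Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125.

Einbinder, B.-S., Ringel, L. and Romano, Y. (2024). Semi-supervised risk control via prediction-powered inference. arXiv:2412.11174.

Hesterberg, T. C. and Nelson, B. L. (1998). Control variates for probability and quantile estimation. *Management Sci.* 44.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp.*

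Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

Larsson, M., Ramdas, A. and Ruf, J. (2025). Testing hypotheses generated by constraints. arXiv:2504.02974.

Leluc, R., Portier, F. and Segers, J. (2021). Control variate selection for Monte Carlo integration. *Stat. Comput.* 31.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vovk, V. (2025). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, G., Peng, L., Liu, L. and Zou, C. (2026). Moment-calibrated conformal prediction with side information. arXiv:2610.15268.

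Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

# Supplementary Material

## S1 Proofs

Let $Z_0$ be the test point, and write $h_i=h(Z_i)$, and similarly for other functions. We use two published inequalities for $k$ i.i.d. random vectors $U_i\in\mathbb R^r$.

- **Vector Bernstein inequality** (Pinelis, 1994). If $\mathrm EU_1=0$ and $\|U_1\|\le c$, then with probability at least $1-2e^{-t}$ the sample mean has norm at most $(2t\,\mathrm E\|U_1\|^2/k)^{1/2}+2ct/(3k)$.
- **Matrix Chernoff inequality** (Tropp, 2012). If $\mathrm EU_1U_1^\top=I$ and $\|U_1\|^2\le L$, the sample second-moment matrix has an eigenvalue below $1/2$ with probability at most $re^{-k/(8L)}$. The same bound holds for an eigenvalue above $2$.

### S1.1 Thresholds with a random rank

Let $R=\#\{0\le j\le m:S_j\ge S_0\}$. For any real $W$, we have $S_0>S_{[W]}$ exactly when $R\le W$.

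**Lemma 1.** *If $W^*$ is an integrable symmetric function of $Z_0,\dots,Z_m$, then $(m+1)\mathbb P(R\le W^*)\le\mathrm E(W^*)_+$. If $F$ is continuous, also*
$$(m+1)\mathbb P(R\le W^*)\ge\mathrm EW^*-\mathrm E(W^*-m-1)_+-1 .$$

*Proof.* By exchangeability, $(m+1)\mathbb P(R\le W^*)$ is the expected number of observations whose rank is at most $W^*$. This number is at most $(W^*)_+$. Without ties, it is at least $\min(W^*,m+1)-1$. ∎

If $Pf=0$ and $Pf^2\le2\alpha(1-\alpha)$, the inequality $(z-c)_+\le z^2/(4c)$ for $c>0$ gives
$$\mathrm E\Big(a+\sum_{j=0}^mf_j\Big)_-\le\frac12,\qquad \mathrm E\Big(a+\sum_{j=0}^mf_j-m-1\Big)_+\le\frac12.\tag{8}$$

For continuous $F$, the variables $V_i=1-F(S_i)$, $1\le i\le m$, are uniform. Let $V_{(k)}$ be their order statistics, with $V_{(0)}=0$ and $V_{(m+1)}=1$, and let $N_m(\beta)=\#\{i:V_i\le\beta\}$. Then $1-F(S_{[k]})=V_{(k)}$, and $\psi_i=\mathbf 1(V_i\le\alpha)-\alpha$ almost surely.

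**Lemma 2.** *Let $F$ be continuous. Let $f$ be fixed with $Pf=0$ and $|f|\le T$, and put $\sigma_f^2=P(\psi-f)^2$. Fix $t,\zeta>0$. Outside an event of probability at most $2e^{-t}$, the inequality $|W-a-\sum_{i=1}^mf_i|\le\zeta$ implies*
$$|F(S_{[W]})-(1-\alpha)|\le d:=\sigma_f\sqrt{2t/m}+\{(5+9T)t+2\zeta+2\}/m .$$

*Proof.* Put $d'=d-(\zeta+1)/m$, so that $d\le2d'$. For $\beta\in(0,1)$, we have $1-F(S_{[W]})>\beta$ exactly when $N_m(\beta)+1\le W$. A violation of the conclusion therefore forces
$$\sum_{i=1}^m\{\mathbf 1(V_i\le\beta)-\beta-f_i\}$$
to be at most $-md'$ at $\beta=\alpha+d<1$, or at least $md'$ at $\beta=\alpha-d>0$.

The summands are centred and bounded by $1+T$. Their variance is $\beta(1-\beta)-2\mathrm E\{f_1\mathbf 1(V_1\le\beta)\}+Pf^2$. It equals $\sigma_f^2$ at $\beta=\alpha$ and is $(1+2T)$-Lipschitz in $\beta$. Bernstein's inequality bounds each of the two probabilities by
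$$\exp\big[-md'^2/\{2\sigma_f^2+(5+9T)d'\}\big]\le e^{-t}.\qquad∎$$

**Lemma 3.** *Let $F$ be continuous, possibly depending on $m$. If $K\in\{0,\dots,m+1\}$ and $K/m\to\alpha$ in probability, then*
$$\sqrt m\{F(S_{[K]})-(1-\alpha)\}=m^{-1/2}\sum_{i=1}^m\psi_i-\frac{K-a}{\sqrt m}+o_{L_2}(1).$$

*Proof.* Let $\mathbb U(\beta)=\{N_m(\beta)-m\beta\}/\sqrt m$. Then $mV_{(K)}=\min(K,m)-\sqrt m\,\mathbb U(V_{(K)})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup|\mathbb U|$ has bounded moments of every order. Hence $V_{(K)}\to\alpha$ in probability. Asymptotic equicontinuity of the uniform empirical process gives $\mathbb U(V_{(K)})-\mathbb U(\alpha)\to0$ in probability, and the moment bounds upgrade this to $L_2$. ∎

### S1.2 Finite-sample coverage (Theorem 1 and Corollary 1)

*Validity.* Condition on the pilot sample, and let $W^*=a\{1+\sum_{j=0}^m\log(1+f_j/a)\}$. Since $f_0\ge-T$ and $1+\log z\le z$,
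$$W\le W^*\le a\prod_{j=0}^m(1+f_j/a).$$
The right side is nonnegative and has mean $a$. By Lemma 1, miscoverage is at most $\alpha$.

*Upper bound on marginal coverage.* The event $\mathcal E=\{\widehat\Sigma\succeq\Sigma/2\}$ fails with probability at most $re^{-n_0/(8L)}$. On $\mathcal E$, (1) gives
$$Pf^2\le2\alpha(1-\alpha),\qquad T^2\le B^2\|\widehat b\|^2\le2\alpha(1-\alpha)L\le L/2.\tag{9}$$
For $|z|\le1/2$, we have $z-z^2\le\log(1+z)\le z$. Thus $W\ge W^*-5T/2$, $W^*\le a+\sum_{j=0}^mf_j$ and $\mathrm EW^*\ge a-2$. Apply Lemma 1 to $W^*-5T/2$ and use (8). The conditional miscoverage on $\mathcal E$ is at least
$$\frac{a-7/2-5T/2}{m+1}\ge\alpha-\frac{6\sqrt L}{m+1}.$$

*Accuracy of the pilot.* For this step, change coordinates so that $\Sigma=I$. Then $\|h\|^2\le L$, $|\varepsilon|\le3\sqrt L/2$, $P(h\varepsilon)=0$ and $P\|h\varepsilon\|^2\le L/4$. We have
$$\widehat b-b=\widehat\Sigma^{-1}\big(\widetilde P(h\varepsilon)+\widetilde P[h\{\ell-\mathbf 1(S>q_\alpha)\}]\big).$$
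Vector Bernstein gives $\|\widetilde P(h\varepsilon)\|\le\sqrt{Lt/(2n_0)}+Lt/n_0$. The index sets $\{\ell=1\}$ and $\{S>q_\alpha\}$ are nested, so Hoeffding's inequality gives
$$\widetilde P|\ell-\mathbf 1(S>q_\alpha)|\le1/n_0+\sqrt{t/(2n_0)}.$$
Each bound fails with probability at most $2e^{-t}$, and $\mathcal E$ fails with probability at most $e^{-t}$. Using $n_0\ge8Lt$ and $t\ge\log10$, we obtain, with probability at least $1-5e^{-t}$, both $\mathcal E$ and
$$(\widehat b-b)^\top\Sigma(\widehat b-b)\le16Lt/n_0.\tag{10}$$

*Training-conditional coverage.* Fix such a pilot sample, and suppose first that there is no reset. Then $\sigma_f^2\le\sigma^2+16Lt/n_0$. The variables $f_i^2/a$ lie in $[0,T/2]$, and their sum has mean at most $2$. Chernoff's bound gives $\sum_if_i^2/a\le4+Tt/2$ with probability at least $1-e^{-t}$. On that event,
$$\Big|W-a-\sum_{i=1}^mf_i\Big|\le\zeta:=3T/2+4+Tt/2.\tag{11}$$
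By (9), $(5+9T)t+2\zeta+2\le20\sqrt L\,t$. Lemma 2 now gives (3), with total failure probability at most $8e^{-t}\le\delta$.

If there is a reset, then $a^2/4<2\alpha L$, so $\alpha\le8L/m^2$. Apply Lemma 2 with $f=0$, $W=a$ and $\zeta=1$. It bounds the error by $4\sqrt{Lt}/m^{3/2}+(5t+4)/m\le20\sqrt L\,t/m$. This proves Theorem 1. ∎

For Corollary 1, apply (9)–(11) with each fixed $t$. A reset has vanishing probability, and $W-a=\sum_{i=1}^mb^\top h_i+o_p(\sqrt m)$. Lemma 3 and $m/n\to1$ give (4). Lindeberg's condition holds because $|\varepsilon|\le3\sqrt L/2=o(\sqrt n)$. ∎

### S1.3 The empirical likelihood threshold (Proposition 1)

Here $m=n$, and $P_n$ is the empirical measure. The weights are invariant under invertible linear maps of $h$, so assume $\Sigma=I$ and $\|h\|^2\le L$. All implied constants below are universal.

With probability at least $1-8e^{-t}$, the eigenvalues of $P_n(hh^\top)$ lie in $[1/2,2]$, and
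$$\|P_nh\|\le\min\Big\{2\sqrt{\frac{rt}n},\frac1{16\sqrt L}\Big\},\qquad\|P_n(h\varepsilon)\|\le\sqrt{\frac{Lt}n},\qquad|P_n\psi|\le\sqrt{\frac tn}.$$
Work on this event. The weight lemma in Section S1.1 of WPLZ gives the following. If $\|h_i\|\le\sqrt L$, $P_n(hh^\top)\succeq I/2$ and $16\sqrt L\|P_nh\|\le1$, then the constraints are feasible and
$$\widehat w_i=\frac1{n(1+u_i)},\qquad u_i=\lambda^\top h_i,\qquad\|\lambda\|\le8\|P_nh\|.$$
Hence $|u_i|\le1/2$, $\widehat w_i\le2/n$ and $\sum_i\widehat w_iu_i^2=O(rt/n)$.

Let $\mathcal I=\{i:S_i\ge\widehat q^{\,\rm el}\}$ and $K=|\mathcal I|$, so that $\widehat q^{\,\rm el}=S_{[K]}$. The total weight of $\mathcal I$ is within $2/n$ of $\alpha$. This includes the case $\widehat q^{\,\rm el}=\infty$, in which $\alpha<1/n$. Since $1/n=\widehat w_i(1+u_i)$,
$$K/n=\alpha+\sum_{i\in\mathcal I}\widehat w_iu_i+O(1/n).$$
In particular, $K/n-\alpha=O(\sqrt{rt/n})$ by Cauchy–Schwarz.

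The sets $\mathcal I$ and $\mathcal I^*=\{i:S_i>q_\alpha\}$ are nested, so they differ in $O(\sqrt{rtn})$ indices. Because $|\widehat w_iu_i|\le2\sqrt L\|\lambda\|/n$, replacing $\mathcal I$ by $\mathcal I^*$ changes the sum by $O(r\sqrt L\,t/n)$. Next use $\sum_i\widehat w_ih_i=0$ and $\widehat w_iu_i=1/n-\widehat w_i=u_i/n-\widehat w_iu_i^2$ to get
$$\sum_{i\in\mathcal I^*}\widehat w_iu_i=\sum_i\widehat w_iu_i\psi_i=b^\top P_nh+\lambda^\top P_n(h\varepsilon)-\sum_i\widehat w_iu_i^2\varepsilon_i .$$
The last two terms are $O(r\sqrt L\,t/n)$. Thus $|K-a-\sum_ib^\top h_i|\le\zeta:=C'r\sqrt L\,t$ for a universal $C'$.

Lemma 2, with $f=b^\top h$ and $T=\sqrt L/2$, proves the first claim. For the second, take $t=\log(10n)$. Except with probability at most $1/n$, $K$ lies between the symmetric statistics $a+\sum_{j=0}^nf_j\pm(\zeta+T)$. Lemma 1 and (8) finish the proof. ∎

### S1.4 Two lemmas for validity (Theorem 2)

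**Lemma 4.** *Let $W\ge2w$ be any statistic, and define $K$ by (7). For every distribution of $Z$,*
$$\mathbb P(S_0>S_{[K]})\le\mathrm EW/(m+1).$$

*Proof.* The value $k=0$ is feasible in (7), so $K$ is well defined. To allow atoms, let $V_i=1-F(S_i)+U_i\{F(S_i)-F(S_i-)\}$, with independent uniform $U_i$. The $V_i$ are i.i.d. uniform, and $1-F(S_{[K]})\le V_{(K)}$.

Let $\Gamma\sim\mathrm{Gamma}(m+1,1)$ be independent of everything else. Then $\Gamma_k=\Gamma V_{(k)}$ is a random walk with standard exponential steps, and $\mathrm E\Gamma_K=(m+1)\mathrm EV_{(K)}$. With $j=\lfloor a\rfloor$,
$$\Gamma_K\le K+\eta|K-j|+(\Gamma_j-j)+M_++M_-,$$
where $M_+$ and $M_-$ are the maxima of $(\Gamma_k-k)-(\Gamma_j-j)-\eta|k-j|$ over $k\ge j$ and $k\le j$.

Each is the maximum of a random walk started at zero, whose steps have mean $-\eta$ and variance one. Such a maximum has mean at most $1/(2\eta)$ (Kingman, 1962). Therefore $\mathrm E\Gamma_K\le\mathrm E(K+\eta|K-j|)+1/\eta\le\mathrm EW$. ∎

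**Lemma 5.** *$\xi_m\to0$.*

*Proof.* Let $m\ge64^4$ and $\varrho^2=\mathrm E\Xi^2$. The variable $\Xi-\mathrm E\Xi$ is a sum of independent centred terms bounded by $2$. Hence $\mathrm E(\Xi-\mathrm E\Xi)^4\le3\varrho^4+4\varrho^2$, and Bennett's bound gives
$$\mathrm Ee^{c(\Xi-\mathrm E\Xi)}\le\exp(C_c\operatorname{Var}\Xi),\tag{12}$$
where $C_c$ depends only on $c\in\mathbb R$. We also use $\max(|z|-1,0)\le J(z)\le e^{|z|}$.

If $\varrho\ge130$, then $\mathrm E\Xi^4\le(1+\sqrt2)^4\varrho^4\le34\varrho^4$. The Paley–Zygmund inequality gives $\mathbb P(|\Xi|\ge65)\ge(3/4)^2/34>1/64$. Thus $\mathrm E\min\{J(\Xi),m^{1/4}\}\ge1$, and $\mathrm EG\le0$.

If $\varrho<130$, then (12) gives $\mathrm EJ(\Xi)^2\le C$ for a universal $C$. Removing the two caps in $G$,
$$G\le\sum_iy_i+1-v-e^{-v}\prod_i(1+y_i)+\{J(\Xi)-m^{1/4}\}_+ .$$
The last term has mean at most $Cm^{-1/4}$. With $z=m\mathrm Ey_1$, the remaining terms have mean $z+1-v-e^{-v}(1+z/m)^m$. Its maximum over $z>-m$ is $(m-1)J\{v/(m-1)\}\le1/(m-1)$. ∎

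### S1.5 Attainment of the optimal risk (Theorem 2(a) and (c))

*The parameters.* Consider (6) at a generic $(b,\Sigma,\omega)$ with $b\ne0$ and $b^\top\Sigma b\le1/4$. The logarithm of the objective in (5) is strictly concave on the nonempty open convex set where the objective is positive. The maximizer is therefore unique. Its first-order condition, and the inner product of that condition with $\mu$, give
$$b-u=\phi\lambda,\qquad\phi(1-v)=2\omega\|\mu\|^3,\qquad v=\lambda^\top\Sigma\lambda,\qquad\Lambda(\omega)=\phi^2e^{-v}.\tag{13}$$
It follows that $v\le1$, $0\le\phi\le b^\top\mu\le\tau\le1/2$ and $u^\top\Sigma u\le4\tau^2$. These relations also hold for $b=0$. Uniqueness and local boundedness show that the maximizer is continuous in $(b,\Sigma,\omega)$ where $b\ne0$. By (1), all of this applies to the pilot estimates.

*Validity.* Condition on the pilot sample. The fallback $S_{[a]}$ is valid by Lemma 1. Otherwise, the stopping rule gives $A\ge-w-a'-\gamma M$, while $\phi\sqrt m(G-\xi_m)\ge-2w$. Hence $W\ge3w-\gamma M\ge2w$.

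When $u\ne0$, the definition of $\gamma$ gives $\min_{z\ge0}(\gamma z^p-\|u\|z)=-a'$. Consequently,
$$\Delta_i\le u^\top h_i+\gamma(\|h_i\|^p-M).$$
Under any $Q\in\mathcal P_p$, optional stopping gives $\mathrm EA\le0$. Also $\mathrm EG\le\xi_m$ under every distribution. Thus $\mathrm EW\le a$, and Lemma 4 proves validity. For $p<3/2$, we have $A=0$, so validity holds under every distribution.

To compute the risk, fix a regular $P$ and $g\in\mathcal G$. Let $N\sim N(0,1)$ and $H\sim N(0,\Sigma)$ be independent. Put $\chi=2\cdot3^{-3/2}\|u\|^{3/2}D/\sqrt\alpha$ if $p=3/2$, and $\chi=0$ otherwise.

**Lemma 6.** *Run the rule with deterministic parameters $\theta_n\to\theta$ in $\mathbb R^{2r}\times[0,1]^2$, where $u_n=0$ if $p<3/2$. Under $P_g$, the variable $\sqrt m\{F_g(S_{[K]})-(1-\alpha)\}$ converges in distribution, together with its second moment, to*
$$U(\theta)=\sigma N+(b-u)^\top H+\chi-\phi G_\infty,$$
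*where $G_\infty=\min(\lambda^\top\Sigma\lambda/2,1)-J(\lambda^\top H-\lambda^\top\Sigma\lambda/2-v)$.*

*Proof.* For large $n$, we have $P_g\le2P$ and $P_gh=0$. Let $H_m=m^{-1/2}\sum_{i=1}^mh_i$, and let $\psi^{(n)}$ be the version of $\psi$ for $P_g$. Since $F_g\to F$ uniformly, $\psi^{(n)}\to\psi$ almost everywhere. By the Lindeberg theorem,
$$\Big(m^{-1/2}\sum_{i=1}^m\psi_i^{(n)},\,H_m\Big)\xrightarrow{d}(\sigma N+b^\top H,\,H).$$
The second moments also converge, so the squares are uniformly integrable.

Consider $A$ for $3/2\le p\le2$. Here $\gamma=O(m^{1-p})$, so the fallback is eventually unused. Write
$$\Delta_i-u_n^\top h_i=\gamma\{\min(\|h_i\|,\sqrt m)^p-M\}+e_i,\qquad0\le e_i\le|u_n^\top h_i|\,\mathbf 1(|u_n^\top h_i|>a').$$
Because $P\|h\|^2<\infty$, we have $\mathrm E_ge_i^2=o(1)$ and $\mathrm E_ge_i=o(1/m)$. The first term on the right has variance $O(\gamma^2m^{p-1})=o(1)$ and mean $\{-\chi+o(1)\}/\sqrt m$.

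All partial sums of the $\Delta_i$ therefore have mean $O(\sqrt m)$ and second moment $O(m)$. Kolmogorov's inequality gives $\mathbb P(\nu<m)=O(m/w^2)\to0$. Since $\nu$ is a stopping time, $\sum_{\nu<i\le m}\Delta_i$ has second moment $\mathbb P(\nu<m)\,O(m)=o(m)$. Thus
$$A/\sqrt m=u_n^\top H_m-\chi+o_{L_2}(1).\tag{14}$$
For $p<3/2$, (14) is trivial.

Next consider $G$. Since $\max_i\|h_i\|=o_p(\sqrt m)$, Taylor expansion and the law of large numbers give
$$\sum_iy_i=\lambda^\top H_m+o_p(1),\qquad\sum_i\{y_i-\log(1+y_i)\}=\lambda^\top\Sigma\lambda/2+o_p(1).$$
Hence $G\xrightarrow{d}G_\infty$, jointly with the variables above. Moreover, $|\mathrm E_gy_1|\le2P_g(\lambda_n^\top h)^2/m$ and $\mathrm E_gy_1^2=O(1/m)$. So $\Xi$ has bounded mean and variance, and (12) shows that every moment of $G$ is bounded.

It follows that $(W-a)^2/m$ is uniformly integrable. In particular, $(W-m-1)_+=o_{L_2}(\sqrt m)$. Maximality in (7) gives
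$$0\le W-K\le\eta\,|K-\lfloor a\rfloor|+1/\eta+2+(W-m-1)_+ .$$
Using $|K-\lfloor a\rfloor|\le|W-\lfloor a\rfloor|+(W-K)$, we conclude that $W-K=o_{L_2}(\sqrt m)$. Lemmas 3 and 5 now prove the claim. ∎

*The limiting risk.* For $p>3/2$ and $\theta=(b,0,0,0)$, we have $U(\theta)=\sigma N$. For $p\le3/2$, let $\theta$ be the population version of (6), with $\omega=0$ or $\omega=\alpha/D^2$ as appropriate. Substitution gives $\chi=2\omega\|\mu\|^3$. By (13),
$$U(\theta)=\sigma N+\phi\exp(\lambda^\top H-3v/2),\qquad\mathrm EU(\theta)^2=\sigma^2+\phi^2e^{-v}=\sigma^2+\Lambda(\omega).$$

It remains to average over the pilot sample. Lemma 6 holds for every convergent parameter sequence. The conditional risk therefore converges uniformly on compact sets to the continuous function $\theta\mapsto\mathrm EU(\theta)^2$.

Since $n_0=o(n)$, the laws of the pilot sample under $P_g$ and $P$ have vanishing total variation distance. Also,
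$$\|\widetilde P[h\{\ell-\mathbf 1(S>q_\alpha)\}]\|^2\le\widetilde P\|h\|^2\;\widetilde P|\ell-\mathbf 1(S>q_\alpha)|=o_p(1).$$
Hence $\widehat b$, $\widehat\Sigma$ and $\widehat\omega$ are consistent. If $b\ne0$, the estimated parameter converges to its population version. If $b=0$, its components $u$ and $\phi$ tend to zero, and at $u=0$, $\phi=0$ we have $\mathrm EU(\theta)^2=\sigma^2$ for all $\lambda,v$.

Choose $c$ so that $P_g\{hh^\top\mathbf 1(\|h\|\le c)\}\succeq\Sigma/2$ for large $n$. Matrix Chernoff, applied to the truncated vectors, shows that $\widehat\Sigma\succeq\Sigma/4$ except with probability $o(1/n)$. On this event, the bounds after (13) keep the parameter in a fixed compact set. Off it, the loss is at most $n$. Bounded convergence gives the stated risk for every $g\in\mathcal G$. ∎

When $p>3/2$, we have $\phi=\chi=0$. Lemma 3 and (14) then express the scaled coverage error under $P$ as $m^{-1/2}\sum_i(\psi_i-u_n^\top h_i)+o_{L_2}(1)$. The same averaging over the pilot sample proves (4) in mean square.

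### S1.6 Lower bounds (Theorem 2(b) and (c), and Corollary 2)

Assume $\rho=\mathcal R(P)<\infty$. Put $\omega=0$ if $p<3/2$ or the rule is valid over all distributions, and $\omega=\alpha/D^2$ if $p=3/2$.

Define $P_g$, $F_g$ and $\mathrm E_g$ for every bounded $g$ with $Pg=0$, and let $U_g=\sqrt n\{F_g(\widehat q_n)-(1-\alpha)\}$. For such functions $g,g_1,g_2$, the likelihood ratios $\Pi_j=dP_{g+g_j}^n/dP_g^n$ satisfy
$$\mathrm E_g(\Pi_j\Pi_k)=\Big\{1+\frac1nP\frac{g_jg_k}{1+g/\sqrt n}\Big\}^n\to e^{P(g_jg_k)}.\tag{15}$$
Finite risk implies $F(\widehat q_n)\to1-\alpha$ in probability under $P$. By (15) and Cauchy–Schwarz, the same holds under every $P_g$.

For any $q$, we have $|P\{g_j\mathbf 1(S\le q)\}+P(g_j\psi)|\le\|g_j\|_\infty|F(q)-(1-\alpha)|$. Since $\sqrt n(F_{g+g_j}-F_g)(q)=P\{g_j\mathbf 1(S\le q)\}$, it follows that
$$\mathrm E_g(U_g\Pi_j)=\mathrm E_{g+g_j}U_{g+g_j}+P(g_j\psi)+o(1).\tag{16}$$

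*Step 1: the constraint imposed by validity.* Let $g\in\mathcal G$, let $g_2$ be bounded and centred, and put $\mu=P(g_2h)$. For $p\le3/2$, and for rules valid over all distributions, we claim that
$$\liminf_n\mathrm E_g(U_g\Pi_2)\ge P(g_2\psi)-\omega\|\mu\|^3.\tag{17}$$
For a rule valid over all distributions, this is immediate from (16).

Otherwise, fix $c>\omega\|\mu\|^3/\alpha$ and set $\pi_n=cn^{-3/2}$. Choose $z_n$ with $h(z_n)=-(1-\pi_n)\mu/(\pi_n\sqrt n)$, and let
$$Q_n=(1-\pi_n)P_{g+g_2}+\pi_n\delta_{z_n}.$$
Then $Q_nh=0$, and for large $n$,
$$Q_n\|h\|^p\le M-D+o(1)+c^{1-p}n^{p-3/2}\|\mu\|^p\le M.$$
So the rule is valid at $Q_n$. With probability $(1-\pi_n)^{n+1}$, no calibration or test observation is contaminated. The miscoverage under $P_{g+g_2}$ is therefore at most $\alpha(1-\pi_n)^{-(n+1)}$, which gives
$$\mathrm E_{g+g_2}U_{g+g_2}\ge-\alpha c+o(1).$$
Apply (16) and let $c\downarrow\omega\|\mu\|^3/\alpha$ to obtain (17).

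*Step 2: directions within the model.* Fix $g_1\in\mathcal G$ and an integer $d\ge1$. For $0\le j\le d$, the biases $\beta_{n,j}=\mathrm E_{jg_1}U_{jg_1}$ satisfy $\limsup_n|\beta_{n,j}|\le\sqrt\rho$. By telescoping, there are a $j<d$ and a subsequence along which $\beta_{n,j+1}-\beta_{n,j}\ge-(2\sqrt\rho+1)/d$. With $g=jg_1$, (16) gives
$$\mathrm E_g\{U_g(\Pi_1-1)\}\ge P(g_1\psi)-(2\sqrt\rho+1)/d+o(1)\tag{18}$$
along that subsequence.

*Step 3: combining the constraints.* For $c_1,c_2\ge0$, let $\Omega=c_1(\Pi_1-1)+c_2\Pi_2$. Take $\mathrm E_g$ in the inequality $U_g^2\ge2U_g\Omega-\Omega^2$, use (15), (17) and (18), and let $d\to\infty$. This yields
$$\begin{aligned}\rho\ge{}&2c_1P(g_1\psi)+2c_2\{P(g_2\psi)-\omega\|P(g_2h)\|^3\}\\&-c_1^2(e^{Pg_1^2}-1)-2c_1c_2(e^{P(g_1g_2)}-1)-c_2^2e^{Pg_2^2}.\end{aligned}\tag{19}$$
For $p>3/2$ we take $c_2=0$, so Step 1 is not needed.

The right side of (19) is continuous in $g_1,g_2\in L_2(P)$. Bounded functions form a dense linear subspace of $L_2(P)$, so they are dense in every closed subspace of finite codimension. We may therefore substitute
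$$g_1=\varepsilon/c_1,\qquad g_2=\mu^\top\Sigma^{-1}h$$
for any $c_1>0$ and $\mu\in\mathbb R^r$. Then $P(g_1g_2)=0$, $P(g_2h)=\mu$, $P(g_2\psi)=b^\top\mu$ and $P(\varepsilon\psi)=\sigma^2$. Letting $c_1\to\infty$ gives
$$\rho\ge\sigma^2+2c_2(b^\top\mu-\omega\|\mu\|^3)-c_2^2\exp(\mu^\top\Sigma^{-1}\mu).$$
With $c_2=0$, this is the bound for $p>3/2$. In the other cases, maximizing over $c_2\ge0$ and $\mu$ gives $\rho\ge\sigma^2+\Lambda(\omega)$. This completes the proof of Theorem 2. ∎

For Corollary 2, sufficiency was proved at the end of Section S1.5. Suppose that $p\le3/2$ and (4) holds in mean square. Then $F(\widehat q_n)\to1-\alpha$ in probability, which together with validity is all that (17) requires. At $g=0$, (4) and (15) give $\mathrm E_0(U_0\Pi_2)\to P(g_2\varepsilon)$. Hence (17) implies $b^\top\mu\le\omega\|\mu\|^3$ for $\mu=P(g_2h)$, and by density for every $\mu\in\mathbb R^r$. Taking $\mu$ to be a small positive multiple of $b$ forces $b=0$, a contradiction. ∎
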